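# Covering Problems: Duality and Lawler's Method of Solution from One Identity

Claude

*Autonomous unpublished manuscript*

## Table of Contents

Abstract

1. Introduction
2. Definitions and the Join Rule
3. Dualization Properties
4. Minimal Sets and Minimal Covers
5. Computation of Optimal Covers
6. Comparison with Other Proofs

References

## Abstract

Lawler proved three duality relations between the constraints and the solutions of a covering problem, and based a method of solution on them. This paper derives both from one known identity, whose proof takes two sentences. One argument handles equal costs, unequal costs and Lawler's refinement. Each step of the method is valid for positive real costs. For positive integer costs, the number of steps is at most the optimal cost.

The simplification concerns the relations and the method taken together. For the relation Cov Cov A = Cl A alone, the proof given here is no shorter than the classical proof by complementation.

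## 1. Introduction

Let $E=\{1,\dots,n\}$, let each $j\in E$ have a cost $c_j>0$, and let $A$ be a family of subsets of $E$. The covering problem asks for a cheapest subset of $E$ that meets every member of $A$. If the members are written as the rows of a (0,1)-matrix, the problem is to

$$\text{minimize } cy \quad\text{subject to}\quad Ay\ge(1,\dots,1),\qquad y\in\{0,1\}^n .$$

The main result of Lawler's report [1] has two parts. The first is that passing from constraints to covers is a duality. The second is that the subproblems obtained by branching on a constraint can be merged into one covering problem, whose optimum is lower by a known amount. They appear below as Theorem 3.1 and Theorems 5.1–5.2.

Lawler first establishes the duality, then develops a calculus of minimal sets, and combines the two to justify the merging. Here the merging rule is proved first, from the definitions, and everything else is deduced from it. No outside result is used. Section 6 gives the sources of the ideas and the limits of the simplification.

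Throughout, a (0,1)-vector is identified with the set of positions of its 1's, and $c(y)=\sum_{j\in y}c_j$.

## 2. Definitions and the Join Rule

For a family $A$ of subsets of $E$, put

$$\operatorname{Cov}A=\{y\subseteq E : y \text{ meets every } a\in A\},$$

$$\operatorname{Cl}A=\{y\subseteq E : y \text{ contains some } a\in A\}.$$

The members of $\operatorname{Cov}A$ are the *covers* of $A$. Let $\operatorname{Min}A$ consist of the inclusion-minimal members of $A$. A set that meets $a$ meets every superset of $a$, and every member of $A$ contains a minimal member. Hence

$$\operatorname{Cov}\operatorname{Cl}A=\operatorname{Cov}A=\operatorname{Cov}\operatorname{Min}A, \tag{2.1}$$

$$\operatorname{Cl}\operatorname{Min}A=\operatorname{Cl}A,\qquad \operatorname{Min}\operatorname{Cl}A=\operatorname{Min}A. \tag{2.2}$$

The *join* of finitely many families $B_i$ consists of all unions formed with one member from each:

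$$\bigvee_i B_i=\Big\{\bigcup_i b_i : b_i\in B_i\text{ for every } i\Big\}.$$

The join of no families is $\{\varnothing\}$. A set contains a union exactly when it contains every term, so

$$\operatorname{Cl}\bigvee_i B_i=\bigcap_i\operatorname{Cl}B_i. \tag{2.3}$$

**Lemma 2.1 (join rule)**

$$\operatorname{Cov}\bigvee_i B_i=\bigcup_i\operatorname{Cov}B_i .$$

PROOF: A set $y$ fails to cover the join iff it is disjoint from some union $\bigcup_i b_i$ with $b_i\in B_i$. This says that every $B_i$ has a member disjoint from $y$, that is, $y$ covers no $B_i$. Q.E.D.

## 3. Dualization Properties

For a set $a$, let $S(a)=\{\{j\}:j\in a\}$ be the family of its singletons. The covers of $S(a)$ are exactly the supersets of $a$. Also, a set covers $A$ exactly when it contains a choice of one element from each member of $A$. In symbols,

$$\operatorname{Cov}A=\operatorname{Cl}\bigvee_{a\in A}S(a). \tag{3.1}$$

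In the next theorem $A$ and $B$ are arbitrary families. They may be empty or have $\varnothing$ as a member.

**Theorem 3.1**

1. $\operatorname{Cov}A=\operatorname{Cov}B\iff\operatorname{Cl}A=\operatorname{Cl}B\iff\operatorname{Min}A=\operatorname{Min}B$.
2. $\operatorname{Cov}\operatorname{Cov}A=\operatorname{Cl}A$.
3. $\operatorname{Cov}(\operatorname{Cl}A\cup\operatorname{Cl}B)=\operatorname{Cov}\operatorname{Cl}A\cap\operatorname{Cov}\operatorname{Cl}B$, and
   $\operatorname{Cov}(\operatorname{Cl}A\cap\operatorname{Cl}B)=\operatorname{Cov}\operatorname{Cl}A\cup\operatorname{Cov}\operatorname{Cl}B$.

PROOF: Apply Cov to (3.1). By (2.1) and the join rule,

$$\operatorname{Cov}\operatorname{Cov}A=\operatorname{Cov}\bigvee_{a\in A}S(a)=\bigcup_{a\in A}\operatorname{Cov}S(a)=\operatorname{Cl}A .$$

This is (2). By (2) and (2.1), $\operatorname{Cov}A$ and $\operatorname{Cl}A$ determine each other. By (2.2), so do $\operatorname{Cl}A$ and $\operatorname{Min}A$. This is (1).

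The first identity in (3) is immediate from the definition of a cover. The second is the join rule for two families, by (2.1) and the equality $\operatorname{Cl}A\cap\operatorname{Cl}B=\operatorname{Cl}(A\vee B)$ from (2.3). Q.E.D.

## 4. Minimal Sets and Minimal Covers

Lawler's rules for computing with minimal sets are now immediate.

**Theorem 4.1**

$$\operatorname{Min}(\operatorname{Cl}A\cup\operatorname{Cl}B)=\operatorname{Min}(A\cup B),$$

$$\operatorname{Min}(\operatorname{Cl}A\cap\operatorname{Cl}B)=\operatorname{Min}(A\vee B),$$

$$\operatorname{Min}\operatorname{Cov}A=\operatorname{Min}\bigvee_{a\in A}S(a).$$

PROOF: Apply Min to $\operatorname{Cl}A\cup\operatorname{Cl}B=\operatorname{Cl}(A\cup B)$, to (2.3) and to (3.1), and use (2.2). Q.E.D.

The last formula enumerates the minimal covers. By (2.2) and (2.3), nonminimal sets may be discarded after each factor is joined.

## 5. Computation of Optimal Covers

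Suppose that $A$ is nonempty and has a cover, and that all costs are positive reals. Write $\tau(A)$ for the least cost of a cover. One step of Lawler's method is as follows.

1. Choose any $\alpha\in A$, and let $\mu=\min_{j\in\alpha}c_j$.
2. For each $j\in\alpha$, let $Z_j=\varnothing$ if $c_j=\mu$. Otherwise let $Z_j$ consist of one new element, outside $E$, of cost $c_j-\mu$. Indices of equal cost may share their new element. In all cases $c(Z_j)=c_j-\mu$.
3. For the plain method, let $P_j=\varnothing$. For the refined method, let $P_j=\{k\in\alpha:k<j\}$.
4. On the ground set $E\cup\bigcup_j Z_j$, form

$$B_j=\{a\setminus P_j : a\in A,\ j\notin a\}\cup S(Z_j),\qquad A'=\operatorname{Min}\bigvee_{j\in\alpha}B_j .$$

This includes the constructions of Sections 5, 6 and 7 of [1]. Auxiliary elements of cost zero are omitted, so that costs remain strictly positive. In the refined method, the first element of $\alpha$ occurs in no member of any $B_j$, and so drops out of the problem.

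**Theorem 5.1**

*Under these assumptions, in either form of the method,*

$$\tau(A')=\tau(A)-\mu .$$

*The optimal covers of $A$ are exactly the sets $(y\cap E)\cup\{j\}$, where $y$ is an optimal cover of $A'$ and $j\in\alpha$ is such that $y$ covers $B_j$. Every cover $y$ of $A'$ admits such a $j$.*

PROOF: By (2.1) and the join rule, $y$ covers $A'$ iff it covers some $B_j$.

(a) Let $y$ cover $B_j$, and put $x=(y\cap E)\cup\{j\}$. Each member of $A$ contains $j$ or meets $y\cap E$, so $x$ covers $A$. Since $y\supseteq Z_j$,

$$c(x)\le c(y\cap E)+c(Z_j)+\mu\le c(y)+\mu .$$

(b) Let $x$ cover $A$, let $j$ be the first element of $x\cap\alpha$, and put $y=(x\setminus\{j\})\cup Z_j$. Since $x$ is disjoint from $P_j$, the set $y$ covers $B_j$. Its cost is $c(x)-\mu$, and (a) with this $j$ takes it back to $x$.

Together, (a) and (b) give $\tau(A')=\tau(A)-\mu$. Both constructions therefore take optimal covers to optimal covers, and (b) shows that every optimal $x$ arises from (a). Q.E.D.

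The family $A'$ again has a cover and positive costs. Thus the step can be repeated, after numbering the new elements, as long as the family is nonempty.

**Theorem 5.2**

*Suppose that $A$ has a cover and the costs are positive integers. For any choices of $\alpha$, either form of the method reaches the empty family in at most $\tau(A)$ steps. With unit costs it takes exactly $\tau(A)$ steps. Working backward by Theorem 5.1 yields all optimal covers of $A$.*

PROOF: Costs remain positive integers, so each step lowers the nonnegative number $\tau$ by $\mu\ge1$. With unit costs no elements are added, and $\mu=1$ throughout. The empty family has $\tau=0$, and its only optimal cover is $\varnothing$, from which the backward construction starts. Q.E.D.

As an example, write $12$ for $\{1,2\}$, and so on. Take $A=\{12,13,23\}$ and $c=(1,2,3)$. The refined step with $\alpha=12$ has $\mu=1$ and one new element $z$ of cost 1. It gives

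$$B_1=\{23\},\qquad B_2=\{3,\ z\},\qquad A'=\operatorname{Min}\{23,\ 23z\}=\{23\}.$$

The second step has $\alpha=23$ and $\mu=2$, and produces the empty family. Hence $\tau(A)=1+2=3$. The backward construction gives $\varnothing$, then $\{2\}$, then the optimal cover $\{1,2\}$.

The bound on the number of steps is stated in [1] without mention of integer costs, but some such assumption is needed. The problem $A=\{\{1\}\}$ with $c_1=\tfrac12$ takes one step and has optimum $\tfrac12$.

For rational costs, termination follows by scaling. For arbitrary real costs, termination of the unmodified method is proved neither here nor in [1]. An optimal cover can still be found by rounding. Choose $K>0$ so that $K(c(x)-c(x'))>n$ whenever $c(x)>c(x')$, and use the integer costs $\lceil Kc_j\rceil$. Rounding adds between $0$ and $n$ to each $Kc(x)$, so strict inequalities between costs of sets are preserved. Every cover optimal for the rounded costs is therefore optimal for $c$.

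## 6. Comparison with Other Proofs

There are three earlier lines of argument to consider.

**(1) Lawler's proof.** The report [1] is the only treatment known to the author that includes both the duality and the method. It proves relation (1) of Theorem 3.1 by constructing a separating vector, and deduces (2) from it by contradiction. A second argument by contradiction gives (3). A three-part comparison of minimal elements gives the second formula of Theorem 4.1. These last two results are combined to justify the reduction, which is then discussed separately for equal costs, unequal costs and the refinement.

Lemma 2.1 and the short deductions in Sections 3 and 4 replace those four arguments, and Theorem 5.1 replaces the three discussions. The method is seen to depend on neither Theorem 3.1 nor Theorem 4.1. The method itself is entirely Lawler's, and he credits Gimpel [2] with the reduction for a constraint having two elements. The observation behind Lemma 2.1 also occurs inside Lawler's proof of his Theorem 3.3(b).

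**(2) Complementation.** Relation (2) is now usually stated as the involution property of the blocker. It is also associated with Isbell [3], Lehman [4], and Edmonds and Fulkerson [5]. The shortest proof known to the author is the classical one; compare [6, Chapter 77] and [7, Lemma 2.5]. It reads

$$x\notin\operatorname{Cov}\operatorname{Cov}A\iff E\setminus x\text{ contains a cover of }A\iff E\setminus x\in\operatorname{Cov}A\iff x\notin\operatorname{Cl}A .$$

This paper does not improve on that argument. If the duality alone is regarded as Lawler's main theorem, the proof here is simpler than his, but not simpler than the best known. Its advantage is that the identity proving the duality also proves the method.

**(3) Boolean expansion.** Formula (3.1) is Petrick's expansion [8] of a product of sums. Applying the join rule to it expresses the familiar duality principle of Boolean algebra in the language of sets. The join rule is itself a standard property of blockers, listed for instance in [9, Lemma 2.2], where the operation is written $\wedge$. What this paper contributes is the order of deduction and the single proof of Theorem 5.1.
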